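\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.3cm]{geometry}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{remark}[Def]{Remark}
\newtheorem{Ex}{Example}[section]
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{As}[Def]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oP}{o_{\PR}}
\newcommand{\OP}{O_{\PR}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Private Mean Comparison with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dunsche, Kutta and Dette privatized Hotelling's two-sample test and proved asymptotic level and consistency for bounded data, with the dimension $d$ and the privacy parameter $\ve$ fixed. We construct an affine-invariant, $\ve$-differentially private test that keeps these guarantees and needs no bound on the data or on their covariance. In every shift model its level is exact at each sample size $n$. If in addition the kurtosis is bounded, it asymptotically attains the power of the non-private test with known covariance whenever $d=o(n)$ and $n\ve^2\to\infty$. Both conditions are necessary for any test. We also determine the private sample complexity of Hotelling's problem up to universal constants, jointly in the dimension, the Mahalanobis distance, the privacy parameter and both error probabilities. The test is explicit, but we do not give an algorithm for it that is polynomial in $d$.
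\end{abstract}

\section{Introduction}

Confidential data are often used to decide whether two groups differ on average, and even this one-bit decision can reveal something about a participant. \emph{Differential privacy} (DP) limits such disclosure by randomization. We ask how much power this must cost when there are many variables whose scales and correlations are unknown.

\medskip\noindent\textbf{Related works:}
Our starting point is \citet{DKD}, who privatize the means and covariance matrices in Hotelling's statistic and calibrate it by a parametric bootstrap. Their main result (Theorem 3.5 there) gives asymptotic level $\alpha$ and consistency for data in a known cube, with $d$ and $\ve$ fixed. It does not address the level in finite samples or the power near the hypothesis. In fixed dimension, private inference without loss of efficiency is known for many estimators \citep{Smith} and for one-dimensional tests \citep{CPA}.

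In high dimensions, \citet{Nar}, improving on \citet{CKMUZ}, showed that detecting a Gaussian mean at Mahalanobis distance $\rho$ takes
\[
 \frac{\sqrt d}{\rho^2}+\frac{d^{1/3}}{\rho^{4/3}\ve^{2/3}}+\frac1{\rho\ve}
\]
observations, up to logarithmic factors, if the covariance is \emph{known}. That paper also treats unknown covariances of bounded norm, and \citet{Hung} treats sub-Gaussian data. Both extensions replace the Mahalanobis distance by the Euclidean one. For Hotelling's problem, that is, Mahalanobis distance under an unknown covariance, the best bounds we know come from subsample-and-aggregate (e.g.\ \citealp{Kazan}) and from covariance-aware estimation \citep{BGSUZ,LKO,BHS}. These bounds are all of order at least $d/\ve$.

We borrow several ideas. Writing Hotelling's statistic as a maximum over projections goes back to \citet{Roy}, and its study under sign symmetry to \citet{EE}. Suprema of bounded functions of projections appear in robust estimation \citep{Gao} and in the sparse test of \citet{Hung}. \citet{NST} use symmetry to avoid truncation bias. Our calibration is the private permutation scheme of \citet{KS}, applied to sign changes. Combining a gap in expectation with bounded differences is familiar from discrete testing \citep{ASZ,DGKPP}. Our finite-sample lower bound uses a transport argument, as do \citet{Kim} and \citet{Hung}.

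\medskip\noindent\textbf{Our contributions:}
We give a version of Hotelling's statistic that has small sensitivity on all data sets, so that no mean or covariance matrix has to be released. The resulting $\ve$-DP test has the following properties.
\begin{itemize}
\item[i)] Its level is exact whenever the two populations coincide (Theorem \ref{T_exact}).
\item[ii)] It has asymptotic level $\alpha$ and loses no power to the non-private test with known covariance that uses the same observations (Theorem \ref{T_main}). This holds in the setting of \citet{DKD}. In shift models with bounded kurtosis it holds whenever $d=o(n)$ and $n\ve^2\to\infty$, and no test achieves this in a larger range (Theorem \ref{T_nec}).
\item[iii)] It attains the optimal sample complexity with no logarithmic loss (Theorem \ref{T_rate} and Corollary \ref{C_sample}). An unknown covariance costs an additive term $d$, whatever $\ve$ is.
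\end{itemize}
The main new step is a perturbation argument (Proposition \ref{P_shift}). It bounds the response of a non-convex statistic to a shift, with the sharp constant, without computing the expectation of the statistic. All proofs are in the Appendix.

\section{Mathematical background}

This section fixes the testing problem, the non-private benchmark and the notion of privacy.

\subsection{Statistical tests for two samples}

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent i.i.d.\ samples in $\R^d$, with means $\mu_X,\mu_Y$ and covariance matrices $\Sigma_X,\Sigma_Y$. We test
\[
 H_0:\mu_X=\mu_Y\qquad\text{against}\qquad H_1:\mu_X\ne\mu_Y .
\]
Put $n:=\min(n_1,n_2)$, $\mu:=\mu_X-\mu_Y$ and $\Sigma:=\Sigma_X+\Sigma_Y$. We work with the differences and their Mahalanobis distance,
\[
 D_i:=X_i-Y_i=\mu+W_i\quad(i\le n),\qquad \rho^2:=\mu^\top\Sigma^{-1}\mu .
\]
Remark \ref{R_blocks} shows how to use the remaining observations when $n_1\neq n_2$.

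\subsection{Hotelling's $t^2$-test}

Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2_d$. If the data are Gaussian and $\Sigma$ is known, the test that rejects for $n\bar D^\top\Sigma^{-1}\bar D>q_{1-\alpha}$ has power $\pi_d(n\rho^2)$, where
\[
 \pi_d(\lambda):=\PR\big(\chi^2_d(\lambda)>q_{1-\alpha}\big)
\]
and $\lambda$ is the noncentrality parameter. For $n_1=n_2$, no level-$\alpha$ test has larger minimum power at distance $\rho$ \citep[Chapter 8]{LR}. This is our benchmark.

Hotelling's statistic $t^2=n\bar D^\top\hat\Sigma^{-1}\bar D$ uses the sample covariance $\hat\Sigma$ of the $D_i$ instead. By the Sherman--Morrison formula,
\begin{equation}\label{E_var}
 \frac{n\,t^2}{n-1+t^2}=\max_{b\in\R^d}\sum_{i=1}^n\big\{2b^\top D_i-(b^\top D_i)^2\big\}.
\end{equation}

\subsection{Differential privacy}

The group sizes are public. Two data sets are \emph{adjacent} if one arises from the other by replacing one observation with an arbitrary point of $\R^d$.

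\begin{Def}
A randomized test is \emph{$\ve$-DP} if the probability of each decision changes by a factor of at most $e^\ve$ between adjacent data sets.
\end{Def}

A real statistic has \emph{sensitivity} $\Delta$ if it changes by at most $\Delta$ between adjacent data sets. Any decision based on such a statistic plus Laplace noise of scale $\Delta/\ve$ is $\ve$-DP \citep{DR}.

\section{Privatized mean comparison}

We first modify \eqref{E_var} to make its sensitivity small, and then calibrate it by random sign changes.

\subsection{Privatization of the $t^2$-statistic}

Privacy will hold for arbitrary data. The statements on power use the following conditions.

\begin{As}\label{A_1}
The matrix $\Sigma$ is invertible, and one of the following holds.
\begin{itemize}
\item[\textup{(Sym)}] $W_1$ and $-W_1$ have the same law, and $\E(h^\top W_1)^4\le\kappa\,(h^\top\Sigma h)^2$ for all $h\in\R^d$.
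\item[\textup{(Fix)}] The dimension and the law of $W_1$ do not depend on $n$, and $\E\|W_1\|^p<\infty$ for some $p>2$.
\end{itemize}
\end{As}

\begin{remark}
The symmetry in (Sym) is automatic if the two populations are translates of each other, however skewed they are. It also holds if each population is symmetric about its mean, even when $\Sigma_X\ne\Sigma_Y$. Gaussian populations have $\kappa=3$. Condition (Fix) requires no symmetry and contains the model of \citet{DKD}. The test does not use $\kappa$, $p$ or any information on $\Sigma$.
\end{remark}

Let $\psi$ be the odd function with derivative $\psi'(x)=\min\{1,(3/2-|x|)_+\}$. Thus $\psi(x)=x$ for $|x|\le1/2$, and $|\psi|\le1$. For a tuning parameter $\tau\ge1$ put
\[
 \gamma:=\min\big\{1,\tau^2\sqrt{d/n}\big\},\qquad \Delta:=(4+\log\tau)\gamma,\qquad S_D(b):=\sum_{i=1}^n\psi(b^\top D_i)^2,
\]
and define
\begin{equation}\label{E_T}
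 T(D):=\sup_{b\in\R^d}\Big\{2\gamma\sum_{i=1}^n\psi(b^\top D_i)-\gamma^2S_D(b)-\gamma\log\tau\,\Big(S_D(b)-\frac n\tau\Big)_+\Big\}.
\end{equation}
The first two terms are \eqref{E_var} with the fitted values smoothly clipped at $\pm\gamma$. Under $H_0$ a typical fitted value has size $\sqrt{d/n}$, which explains the choice of $\gamma$. The last term excludes vectors $b$ for which many values are clipped. Without it, the statistic would react to skewness.

\begin{Thm}\label{T_sens}
The statistic $T$ has sensitivity $\Delta$. It does not change if the same invertible affine map is applied to all observations.
\end{Thm}

\subsection{Bootstrap}

For $s\in\{\pm1\}^n$ write $sD:=(s_1D_1,\dots,s_nD_n)$. Throughout, $\alpha\in(0,1)$ and the number $B$ of bootstrap iterations satisfies $k:=\lfloor\alpha(B+1)\rfloor\ge1$.

\begin{algorithm}[h]
\caption{Private sign-change test}\label{Alg}
\begin{algorithmic}[1]
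\State Draw independent uniform sign vectors $s^{(1)},\dots,s^{(B)}\in\{\pm1\}^n$.
\State Draw independent centered Laplace variables $\zeta_0,\dots,\zeta_B$ of scale $2\Delta/\ve$.
\State Set $T^{DP}:=T(D)+\zeta_0$ and $T_j^*:=T(s^{(j)}D)+\zeta_j$ for $j=1,\dots,B$.
\State Let $q^*$ be the $k$-th largest of $T_1^*,\dots,T_B^*$.
\State Reject $H_0$ if $T^{DP}>q^*$. Release only this decision.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{T_exact}
Algorithm \ref{Alg} is $\ve$-DP. If $D_1$ and $-D_1$ have the same law, in particular if the populations coincide, it rejects with probability exactly $k/(B+1)\le\alpha$.
\end{Thm}

For the main result we choose $\tau$ such that
\begin{equation}\label{E_tau}
 \tau\to\infty,\qquad \frac{\tau^4d}{n}\to0,\qquad\frac{\tau^2\log\tau}{\ve\sqrt n}\to0 .
\end{equation}
This is possible exactly when $n_*:=\min(n/d,n\ve^2)\to\infty$. One choice is $\tau\sim n_*^{1/4}/\log n_*$.

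\begin{Thm}\label{T_main}
Fix $\alpha$ and let $n\to\infty$ and $B=B_n\to\infty$. The dimension, the privacy parameter and the populations may depend on $n$, subject to
\[
 d/n\to0\qquad\text{and}\qquad n\ve^2\to\infty .
\]
Let $\tau$ satisfy \eqref{E_tau}. Assume either \textup{(Sym)} with a fixed $\kappa$, or \textup{(Fix)}. In the second case assume also that $W_1$ is bounded or that $\tau^{p+2}/n\to\infty$. Then
\[
 \PR_{H_0}(T^{DP}>q^*)\to\alpha ,
\]
and along every sequence of alternatives
\[
 \PR(T^{DP}>q^*)\ge\pi_d(n\rho^2)-o(1).
\]
In particular, the test is consistent whenever $n\rho^2/\sqrt d\to\infty$.
\end{Thm}

For fixed $d$ and $\ve$, the choice of $\tau$ above satisfies $\tau^{p+2}/n\to\infty$ for every $p>2$. Asymptotic level and consistency, as obtained by \citet{DKD}, therefore hold without bounded support, equal covariances or comparable group sizes.

\begin{Ex}[Effects of the dimension]
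\citet{DKD} add noise of order $d/(n\ve)$ to each coordinate of the sample means. This is small compared with the sampling error only if $d=o(\ve\sqrt n)$. In Theorem \ref{T_main} the conditions on $d$ and $\ve$ are separate. For instance, $d\sim n/\log n$ and $\ve=(\log n)/\sqrt n$ are allowed together.
\end{Ex}

With a constant $\tau$ we obtain a finite-sample guarantee, which also covers $\ve\ll n^{-1/2}$. For a type-2-error $\beta$ put
\[
 L:=\log\frac1{\alpha\beta},\qquad\omega:=\sqrt{\frac Ln}+\frac L{n\ve}.
\]

\begin{Thm}\label{T_rate}
There is a universal constant $\tau_0$, and for every $\tau\ge\tau_0$ a constant $C_\tau$, with the following property. Let $\alpha,\beta\in(0,1/5]$ and $\ve\in(0,1]$, and assume \textup{(Sym)}. If
\[
 n\ge C_\tau\Big(d+\frac L\ve\Big)\qquad\text{and}\qquad\rho^2\ge C_\tau\sqrt\kappa\,\Big(\omega\sqrt{\frac dn}+\omega^2\Big),
\]
then Algorithm \ref{Alg} rejects with probability at least $1-\beta$.
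\end{Thm}

\begin{remark}[Unequal group sizes]\label{R_blocks}
For any $n\le\min(n_1,n_2)$, one may form $n$ disjoint blocks in each sample, of sizes $\lfloor n_1/n\rfloor$ and $\lfloor n_2/n\rfloor$, and let $D_i$ be the difference of the $i$-th block means. Privacy is unaffected. If each population is symmetric about its mean with kurtosis at most $\kappa$ in all directions, then (Sym) holds with $\max(\kappa,3)$. If $n/\min(n_1,n_2)\to0$ slowly enough, Theorem \ref{T_main} then holds with the full noncentrality $\mu^\top(\Sigma_X/n_1+\Sigma_Y/n_2)^{-1}\mu$ in place of $n\rho^2$.
\end{remark}

\section{Optimality}

We now show that Theorems \ref{T_main} and \ref{T_rate} are sharp, already in the \emph{Gaussian model}. There both populations are normal, with a common invertible covariance matrix that is unknown.

\begin{Thm}\label{T_low}
Let $\alpha,\beta\in(0,1/5]$. Suppose that in the Gaussian model an $\ve$-DP test has level $\alpha$, and power at least $1-\beta$ at all alternatives at distance $\rho$. Then, for a universal $c>0$,
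\[
 n\ge c\,\frac L\ve,\qquad\rho^2\ge c\Big(\omega\sqrt{\frac dn}+\omega^2\Big),\qquad n_1+n_2\ge d .
\]
\end{Thm}

The first two bounds hold even for a known covariance. For constant error probabilities, the second is due to \citet{Nar}. Solving the inequalities in Theorems \ref{T_rate} and \ref{T_low} for $n$ gives the sample complexity.

\begin{Cor}\label{C_sample}
Let $\alpha,\beta\in(0,1/5]$, $\ve\in(0,1]$ and $\rho>0$. In the Gaussian model, consider $\ve$-DP tests with level $\alpha$ and power at least $1-\beta$ at all distances $\ge\rho$. Up to universal constant factors, the smallest group size $n_1=n_2$ for which such a test exists is
\[
 d+\frac L\ve+\frac{\sqrt{dL}+L}{\rho^2}+\frac{d^{1/3}L^{2/3}}{\rho^{4/3}\ve^{2/3}}+\frac L{\rho\ve}.
\]
\end{Cor}

For example, take $\rho=1$, $\ve=1/d$ and constant error probabilities. Then order $d$ observations suffice, whereas $d/\ve=d^2$.

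\begin{Thm}\label{T_nec}
Fix $\alpha$ and let $n_1=n_2=n\to\infty$. Suppose that a sequence of $\ve$-DP tests has level $\alpha+o(1)$ and power at least $\pi_d(n\rho^2)-o(1)$, both uniformly over the Gaussian model. Then $d/n\to0$ and $n\ve^2\to\infty$.
\end{Thm}

For Hotelling's non-private test, the loss of power when $d$ is proportional to $n$ was found by \citet{BS}.

\section{Conclusion}

In shift models with bounded kurtosis, privacy and an unknown covariance cost no asymptotic power exactly when $d=o(n)$ and $n\ve^2\to\infty$. With a constant tuning parameter, the same test has optimal sample complexity at all privacy levels $\ve\le1$.

The results have three limitations. First, \eqref{E_T} is a non-convex program, and privacy requires its global value. Its ingredients are polynomials of degree at most four on each cell of an arrangement of $4n$ hyperplanes, but we know of no algorithm that is polynomial in $d$. Second, we have not optimized constants and report no simulations. Third, our results for growing dimension use the symmetry of the differences. Some condition of this kind is needed for the rates. Under a kurtosis bound alone, the two-point argument of \citet{BD} forces a separation of order $(n\ve)^{-3/4}$ even for $d=1$.

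\appendix
\section{Proofs and technical details}

We prove the theorems in order. Three auxiliary propositions are stated in Section \ref{S_main} and proved at the end. The letters $C,c$ denote positive constants, which in the asymptotic arguments may depend on the fixed moment bounds. ``With high probability'' means with probability tending to one.

Put $\bar\psi(x):=\psi(x)-x$ and $\ell:=2\gamma\psi-\gamma^2\psi^2$. We use the version $\psi''(x):=-\operatorname{sign}(x)\one\{1/2<|x|\le3/2\}$ of the second derivative. Both $\psi$ and $\bar\psi$ are $1$-Lipschitz. Since $\gamma\le1$, we have $0\le\ell'=2\gamma\psi'(1-\gamma\psi)\le4\gamma$, and the range of $\ell$ has length $4\gamma$. Moreover,
\begin{gather}
 |\bar\psi(x)|\le|x|\one\{|x|>\tfrac12\}\le2x^2,\qquad|\ell|\le3\gamma|\psi|,\qquad|\ell(x)-2\gamma x|\le5\gamma x^2,\label{E_l1}\\
 |\ell(x)-\ell(y)|\le4\gamma\min\{|x-y|,1\}\le8\gamma|\psi(x-y)|.\label{E_l2}
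\end{gather}
For a sample $Z=(Z_1,\dots,Z_n)$ write
\[
 f_Z(b):=\sum_i\ell(b^\top Z_i),\qquad F_Z(b):=f_Z(b)-\gamma\log\tau\,(S_Z(b)-n/\tau)_+ ,
\]
so that $T(Z)=\sup_bF_Z(b)\ge0$. We use three standard facts about i.i.d.\ vectors $Z_i\in\R^d$.

\begin{itemize}
\item[(F1)] For a square-integrable weight $w$, let $V(w):=\sup_H|\frac1n\sum_i(w\one_H)(Z_i)-\E(w\one_H)(Z_1)|$, where $H$ ranges over the sets $\{z:b^\top z>x\}$. Then $\E V(w)\le C\sqrt{d\,\E w(Z_1)^2/n}$ \citep[Theorems 2.6.4 and 2.14.1]{VW}. The functions $\psi$, $\psi^2$ and $\psi''$ are signed mixtures of indicators of open half-lines, with total mass at most $4$. So for each of these functions $g$, the average of $w(Z_i)g(b^\top Z_i)$ is within $4V(w)$ of its mean, for all $b$. We write $V:=V(1)$.

\item[(F2)] The Efron--Stein inequality states that $\Var g(Z)\le\sum_i\E(g(Z)-g(Z^{(i)}))_+^2$, where $Z^{(i)}$ has $Z_i$ replaced by an independent copy $Z_i'$. If $g$ has sensitivity $\delta$, then $\Var g\le n\delta^2/4$ and $\log\E e^{t(g-\E g)}\le nt^2\delta^2/8$. Hence $\PR(\pm(g-\E g)\ge x)\le e^{-2x^2/(n\delta^2)}$ \citep[Chapters 3 and 6]{BLM}.

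\item[(F3)] Let $g$ be Lipschitz with $g(0)=0$. Let $\Gamma\succeq0$ be a matrix, depending on the sample, such that $\sum_i(g(b^\top Z_i)-g(b'^\top Z_i))^2\le n(b-b')^\top\Gamma(b-b')$ whenever $\|b\|,\|b'\|\le u$. Then
\[
 \E\sup_{\|b\|\le u}\Big|\sum_i\big(g(b^\top Z_i)-\E g(b^\top Z_1)\big)\Big|\le Cu\sqrt{n\,\E\tr\Gamma}.
\]
To see this, symmetrize with Gaussian multipliers. Given the sample, compare with the process $\sqrt n\,b^\top\Gamma^{1/2}G$, where $G\sim\mathcal N(0,I)$, by the Sudakov--Fernique inequality \citep{LT}.
\end{itemize}

\subsection{Proof of Theorems \ref{T_sens} and \ref{T_exact}}

One observation affects at most one $D_i$. For each $b$, replacing it changes $f_D(b)$ by at most $4\gamma$ and $S_D(b)$ by at most $1$. Hence $T$ has sensitivity $\Delta$. Translations cancel in the differences, and an invertible linear map only reparametrizes $b$.

Condition on the signs and on $\zeta_1,\dots,\zeta_B$. Every $T_j^*$ has sensitivity $\Delta$, and so does the order statistic $q^*$. Thus $T(D)-q^*$ has sensitivity $2\Delta$, and adding $\zeta_0$ makes the decision $\ve$-DP.

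If $D_1$ is symmetric, we may replace $D$ by $s^{(0)}D$ for a further independent uniform sign vector. The vectors $s^{(0)},s^{(1)}s^{(0)},\dots,s^{(B)}s^{(0)}$ are i.i.d. So $T^{DP},T_1^*,\dots,T_B^*$ are exchangeable, and they are almost surely distinct. The test rejects exactly when $T^{DP}$ is among the $k$ largest. \qed

\subsection{Proof of Theorem \ref{T_main}}\label{S_main}

Let $s$ be a uniform sign vector, independent of the data, and put
\[
 D_i^\pm:=W_i\pm\mu,\qquad D_i^0:=W_i+s_i\mu .
\]
Then $D^+=D$. Under (Sym), $D^-$ has the law of $-D$ and $D^0$ has the law of $sD$. In that case $T(D^+)$ and $T(D^-)$ have the same law, and $T(D^0)$ has the law of a bootstrap statistic before noise is added. For a fixed $v\in\R^d$ put $\xi_i:=v^\top D_i^0$ and
\[
 A_1:=\sup_b\Big|\sum_i\psi(b^\top D^0_i)\Big|,\quad
 A_2:=\sup_b\Big|\sum_i\psi''(b^\top D^0_i)\xi_i^2\Big|,\quad
 A_3:=\sup_{b,\pm}\big|S_{D^\pm}(b)-S_{D^0}(b)\big|.
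\]
Under (Sym) all three processes are centered, because $\psi$ and $\psi''$ are odd and $\psi^2$ is even. So (F1) gives
\begin{equation}\label{E_A}
 \E A_1+\E A_3\le C\sqrt{nd},\qquad\E A_2\le C\sqrt{nd\,\E\xi_1^4}.
\end{equation}
The first proposition is deterministic.

\begin{Prop}\label{P_shift}
Let $a:=v^\top\mu\ge0$ and $t>0$. If $4A_1/\gamma+A_3+2t^2\sum_i\xi_i^2\le n/\tau$, then
\[
 \max_\pm T(D^\pm)-T(D^0)\ge\gamma(2-\gamma)\,ta\Big(n-\Big|\sum_is_i\Big|-\frac{16n}\tau\Big)-t^2\Big(\gamma A_2+\gamma^2\sum_i\xi_i^2\Big).
\]
\end{Prop}

For the other two propositions, assume the hypotheses of Theorem \ref{T_main}. Then $\gamma=\tau^2\sqrt{d/n}$ for large $n$, and $\gamma\to0$. By invariance we may assume $\Sigma+\mu\mu^\top=I$, which gives $\|\mu\|^2=\rho^2/(1+\rho^2)$. Let $Z$ stand for either $D$ or $sD$, and put $\nu:=\E Z_1\in\{\mu,0\}$. Take $p=4$ under (Sym). By Minkowski's inequality there is a constant $K$ such that
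\begin{equation}\label{E_mom}
 \E Z_1Z_1^\top=I,\qquad\E|h^\top Z_1|^p\le K\|h\|^p\quad\text{for all }h.
\end{equation}
Put $Q(Z):=\frac1n\sum_{i\ne j}Z_i^\top Z_j$. It has mean $(n-1)\|\nu\|^2$ and variance at most $2d+4n\|\nu\|^2$. Under (Sym) we also have $\E\|Z_1\|^4\le Kd^2$. So if $d\to\infty$ and $n\|\nu\|^2=O(d)$, then
\begin{equation}\label{E_norm}
 n\|\bar Z\|^2=\frac1n\sum_i\|Z_i\|^2+Q(Z)=d+n\|\nu\|^2+\oP(d).
\end{equation}

\begin{Prop}\label{P_exp}
If $n\|\nu\|^2=O(d)$, then $T(Z)=n\|\bar Z\|^2+\oP(d)$. If $n\|\nu\|^2/d\to\infty$, then $T(Z)/d\to\infty$ in probability.
\end{Prop}

\begin{Prop}\label{P_fluct}
Assume \textup{(Sym)}, $d\to\infty$ and $n\|\nu\|^2=o(d)$. There is a deterministic sequence $c_Z$ such that $T(Z)=c_Z+Q(Z)-\E Q(Z)+\oP(\sqrt d)$.
\end{Prop}

We now prove the theorem. By passing to subsequences, assume that $d$ is constant or tends to infinity, and that $n\|\mu\|^2/d\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $\rho^2=(1+o(1))\|\mu\|^2$. By \eqref{E_tau}, each $\zeta_j$ is $\oP(\sqrt d)$.

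\medskip\noindent\emph{The critical value.}
Suppose that a standardized version of $(T_1^*,T_2^*)$ converges weakly to a pair of independent variables, both $\chi^2_d$ or both standard normal. The $T_j^*$ are exchangeable and $B\to\infty$. So by Chebyshev's inequality their standardized empirical distribution function converges pointwise in probability. Hence the standardized $q^*$ converges in probability to the $(1-\alpha)$-quantile of the limit.

For constant $d$, the vectors $(s_i^{(1)}D_i,s_i^{(2)}D_i)$ are centered with identity covariance. Lyapunov's theorem and Proposition \ref{P_exp} then give $q^*\to q_{1-\alpha}$ in probability.

For $d\to\infty$ we use Theorem 1 of \citet{Hall}. It concerns a symmetric degenerate kernel $H=H_n$ of i.i.d.\ variables $U_i$, with $G(x,y):=\E H(U_1,x)H(U_1,y)$. If $(\E G^2+n^{-1}\E H^4)/(\E H^2)^2\to0$, then $\sum_{i<j}H(U_i,U_j)$ is asymptotically normal with mean zero and variance $n^2\E H^2/2$. For $a_1^2+a_2^2=1$ take
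\[
 H(U_i,U_j)=\big(a_1s_i^{(1)}s_j^{(1)}+a_2s_i^{(2)}s_j^{(2)}\big)D_i^\top D_j .
\]
By \eqref{E_mom}, $\E H^2=d$, $\E G^2\le d$ and $\E H^4\le4K^2d^2$. By the Cram\'er--Wold device, $(Q(s^{(1)}D),Q(s^{(2)}D))/\sqrt{2d}$ converges to $\mathcal N(0,I_2)$. Let $\Phi$ be the standard normal distribution function and $z:=\Phi^{-1}(1-\alpha)$. Proposition \ref{P_fluct} yields
\begin{equation}\label{E_q}
 q^*=c_{sD}+z\sqrt{2d}+\oP(\sqrt d).
\end{equation}
Moreover $c_{sD}=d+o(d)$, by Proposition \ref{P_exp} and \eqref{E_norm}.

\medskip\noindent\emph{Case 1: $\lambda=\infty$.} Here $T^{DP}/d\to\infty$ in probability and $q^*=\OP(d)$, so the power tends to one.

\medskip\noindent\emph{Case 2: $d$ constant and $\lambda<\infty$.} By Proposition \ref{P_exp} and Lyapunov's theorem, $T^{DP}$ converges weakly to $\chi^2_d(\lambda d)$. The rejection probability tends to $\pi_d(\lambda d)$, which equals $\alpha$ under $H_0$.

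\medskip\noindent\emph{Case 3: $d\to\infty$ and $0<\lambda<\infty$.} By Proposition \ref{P_exp} and \eqref{E_norm}, $T^{DP}/d\to1+\lambda$ in probability, while $q^*/d\to1$. The power tends to one.

\medskip\noindent\emph{Case 4: $d\to\infty$ and $\lambda=0$.} Here (Sym) holds. If $\mu=0$, Theorem \ref{T_exact} gives the claim. Otherwise apply Proposition \ref{P_shift} with $v=\mu/\|\mu\|$ and $t=\|\mu\|/\gamma=o(\tau^{-2})$. By \eqref{E_A}, each $A_j$ is $\OP(\gamma n/\tau^2)$, and by \eqref{E_mom}, $\sum_i\xi_i^2=n+\oP(n)$. So the hypothesis of the proposition holds with high probability, and
\begin{equation}\label{E_gain}
 \max_\pm T(D^\pm)-T(D^0)\ge(2-\oP(1))n\|\mu\|^2-(1+\oP(1))n\|\mu\|^2=(1-\oP(1))n\rho^2 .
\end{equation}
Next,
\begin{align*}
 Q(D^\pm)-\E Q(D^\pm)-Q(W)&=\pm\frac{2(n-1)}n\sum_i\mu^\top W_i,\\
 Q(D^0)-Q(W)&=\frac1n\sum_{i\ne j}\big(2s_j\mu^\top W_i+s_is_j\|\mu\|^2\big).
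\end{align*}
These variables are centered, with variances at most $4n\|\mu\|^2=o(d)$ and $6$, respectively. In particular $Q(W)/\sqrt{2d}$ is asymptotically standard normal. Since $T$ and $Q$ are even functions of the sample, Proposition \ref{P_fluct} gives
\[
 T(D^\pm)=c_D+Q(W)+\oP(\sqrt d),\qquad T(D^0)=c_{sD}+Q(W)+\oP(\sqrt d),
\]
with the same $c_D$ for both signs. Now \eqref{E_gain} forces $c_D-c_{sD}\ge(1-o(1))n\rho^2-o(\sqrt d)$. By \eqref{E_q}, the power is at least $\Phi(n\rho^2/\sqrt{2d}-z)-o(1)$. This equals $\pi_d(n\rho^2)-o(1)$ by the normal approximation of $\chi^2_d(n\rho^2)$, because $n\rho^2=o(d)$. \qed

\subsection{Proof of Theorem \ref{T_rate}}

Take $C_\tau\ge\tau^4$, so that $\sqrt{nd}=\gamma n/\tau^2$. Put $a:=\min\{1,\kappa^{-1/4}\rho\}$ and $v:=a\Sigma^{-1}\mu/\rho^2$. Then $v^\top\mu=a$ and $\E(v^\top W_1)^4\le1$, so $\E\xi_1^4\le16$. By \eqref{E_A} and Markov's inequality there is a universal $C_1\ge1$ such that, with probability at least $1/2$,
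\[
 \max\Big\{A_1,A_2,A_3,\Big|\sum_is_i\Big|\Big\}\le\frac{C_1\gamma n}{\tau^2}\qquad\text{and}\qquad\sum_i\xi_i^2\le C_1n .
\]
Let $\tau_0:=64C_1$ and $t:=\min\{a/(8C_1\gamma),(4C_1\tau)^{-1/2}\}$. On this event Proposition \ref{P_shift} applies and gives
\[
 \max_\pm T(D^\pm)-T(D^0)\ge\tfrac12\gamma nta-2C_1\gamma^2nt^2\ge\tfrac14\gamma nta .
\]
Let $e_1:=\E T(D^+)=\E T(D^-)$ and $e_0:=\E T(D^0)$. By (F2), each of the three statistics is within $2\Delta\sqrt n$ of its mean with probability at least $15/16$. The four events intersect, and $\sqrt n\le n\omega$. Therefore
\begin{equation}\label{E_gap}
 e_1-e_0\ge\tfrac14\gamma nta-4\Delta n\omega .
\end{equation}

Put $x:=8\Delta n\omega=8\Delta(\sqrt{nL}+L/\ve)$. By (F2) and the Laplace tail, both $\PR(T^{DP}\le e_1-x)$ and $\PR(T_1^*>e_0+x)$ are at most $e^{-32L}+\frac12e^{-2L}\le\alpha\beta/4$. Since $k\ge\alpha B/2$, Markov's inequality for the number of $j$ with $T_j^*>e_0+x$ gives $\PR(q^*>e_0+x)\le\beta/2$. So the power is at least $1-\beta$ if $e_1-e_0\ge2x$.

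By \eqref{E_gap} it suffices that $ta\ge80(4+\log\tau)\omega$. By the definitions of $t$ and $\gamma$, this follows from
\[
 a^2\ge C_\tau'\big(\omega\sqrt{d/n}+\omega^2\big)
\]
for a suitable $C_\tau'$. For large $C_\tau$, the first hypothesis of the theorem makes the right side at most $1$, and the second makes it at most $\rho^2/\sqrt\kappa$. \qed

\subsection{Proof of Theorem \ref{T_low}}\label{S_low}

\emph{First bound.} Say $n=n_1$. Let $X_i\sim\mathcal N(\mu,I)$ and $Y_j\sim\mathcal N(0,I)$, so that the alternatives have $n\|\mu\|^2=2n\rho^2=:\lambda$. Let $\phi$ be the rejection probability given the first sample, and let $\PR_0$ be the law of that sample for $\mu=0$. The test is private and not constant, so $0<\phi<1$ everywhere, and $h:=\log(\phi/(1-\phi))$ has sensitivity $2\ve$. By Markov's inequality,
\begin{equation}\label{E_med}
 \PR_0\Big(h\le\log\frac{2\alpha}{1-2\alpha}\Big)\ge\frac12,\qquad\PR_\mu\Big(h\ge\log\frac{1-2\beta}{2\beta}\Big)\ge\frac12
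\end{equation}
for every alternative $\mu$. The two thresholds differ by at least $cL$, so $2n\ve\ge cL$.

\medskip\noindent\emph{Second bound.} Let $\PR_1$ be the mixture of the $\PR_\mu$, with $\mu$ uniform on $\{\pm\sqrt{\lambda/(nd)}\}^d$. Its density with respect to $\PR_0$ is $e^{-\lambda/2}\prod_{j\le d}\cosh(\sqrt{\lambda/d}\,G_j)$, where $G=\sqrt n\bar X$. Put $J:=\min\{\lambda,\lambda^2/(2d)\}$. Since $(x^2/2-x^4/12)_+\le\log\cosh x\le\min\{|x|,x^2/2\}$,
\[
 \mathrm{KL}(\PR_1\|\PR_0)\le\log\E_0\Big(\frac{d\PR_1}{d\PR_0}\Big)^2=d\log\cosh\frac\lambda d\le J,\qquad\mathrm{KL}(\PR_0\|\PR_1)\le\frac J2 .
\]
By data processing, the sum of the two divergences is at least $(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}$. Hence $J\ge cL$.

By (F2), $h$ has standard deviation at most $\ve\sqrt n$ under $\PR_0$ and under each $\PR_\mu$. A median lies within one standard deviation of the mean, so \eqref{E_med} gives $\E_1h-\E_0h\ge cL-2\ve\sqrt n$. On the other hand, the Donsker--Varadhan inequality and (F2) give
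\[
 \E_1h-\E_0h\le\inf_{t>0}\frac{J+nt^2\ve^2/2}t=\ve\sqrt{2nJ}.
\]
Since $J\ge cL\ge c$, we conclude that $J\ge cL^2/(n\ve^2)$. Altogether $J\ge cn\omega^2$. Thus $\lambda\ge cn\omega^2$ and $\lambda\ge c\omega\sqrt{nd}$, as claimed.

\medskip\noindent\emph{Third bound.} Suppose that $N:=n_1+n_2\le d-1$. Let $G\in\R^{N\times(d-1)}$ and $g\in\R^N$ have independent standard normal entries, and let $O$ be an independent Haar orthogonal $d\times d$ matrix. Let $e\in\{0,1\}^N$ indicate the first sample. Consider the data matrix
\[
 M=\big[\,G,\ \delta(g+\sqrt2\,\varrho\,e)\,\big]O,\qquad\varrho\in\{0,\rho\},\quad\delta>0.
\]
Given $O$, it follows the Gaussian model with distance $\varrho$. Its law is invariant under orthogonal maps from the right, so the conditional law of $M$ given $MM^\top$ does not depend on $\varrho$. Now $MM^\top$ is the sum of $GG^\top$ and an independent term that tends to zero as $\delta\to0$. The Wishart matrix $GG^\top$ has a density, and translation is continuous in $L^1$. So the total variation distance between the two laws of $M$ tends to zero. Consequently the minimum power of any test at distance $\rho$ is at most its level. This contradicts $1-\beta>\alpha$. \qed

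\subsection{Proof of Theorem \ref{T_nec}}

Put $N:=2n$. The last argument of Section \ref{S_low} shows that $d\le N$ for large $n$. We restrict attention to means $\mu_X=\theta=-\mu_Y$ and a common covariance $\Sigma_0$. Then the $X_i$ and $-Y_i$ form a sample $Z_1,\dots,Z_N$ from $\mathcal N(\theta,\Sigma_0)$, and $n\rho^2=N\theta^\top\Sigma_0^{-1}\theta$. Let $\phi$ be the rejection probability given the data. Put $U:=N\|\bar Z\|^2$, $q:=q_{1-\alpha}$ and $\phi^\circ:=\one\{U>q\}$. Let $\PR_0$ correspond to $\theta=0$ and $\Sigma_0=I$.

\medskip\noindent\emph{The test must imitate $\phi^\circ$.} Let $\PR_1$ be the mixture with $\Sigma_0=I$ and $\theta\sim\mathcal N(0,I/(N\sqrt d))$. Its density with respect to $\PR_0$ is
\[
 g(U)=(1+d^{-1/2})^{-d/2}\exp\big(U/(2+2\sqrt d)\big).
\]
Since $q=d+O(\sqrt d)$, the value $g(q)$ is bounded away from zero and infinity. The hypotheses give
\[
 \E_0\big[|\phi^\circ-\phi|\,|g(U)-g(q)|\big]=\E_1(\phi^\circ-\phi)-g(q)\,\E_0(\phi^\circ-\phi)\le o(1).
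\]
Under $\PR_0$, the variables $(U-q)/\sqrt d$ are tight and all their subsequential limits have no atoms. Hence $\phi-\phi^\circ\to0$ in $\PR_0$-probability.

\medskip\noindent\emph{Privacy.} It follows that $h=\log(\phi/(1-\phi))$ diverges to $+\infty$ on an event of probability $\alpha+o(1)$, and to $-\infty$ on an event of probability $1-\alpha+o(1)$. So $\Var_0h\to\infty$. But $\Var_0h\le N\ve^2$ by (F2). Therefore $n\ve^2\to\infty$.

\medskip\noindent\emph{Dimension.} Suppose that $d\ge yN$ along a subsequence, for some $y>0$. Put $a:=\sqrt d/N\to0$. Let $\PR_2$ be the mixture with $\theta=\sqrt a\,u$ and $\Sigma_0=I-\delta uu^\top$, where $u$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\delta\in(0,1)$ is fixed. Let $l$ be the density of $\mathcal N(\sqrt a,1-\delta)$ with respect to $\mathcal N(0,1)$. Its coefficients in the orthonormal Hermite basis satisfy $l_0=1$, $l_1^2=a$ and
\[
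 \chi:=\sum_{j\ge1}l_j^2=(1-\delta^2)^{-1/2}e^{a/(1+\delta)}-1 .
\]
Choose $\delta$ so small that eventually $2N\chi\le d/4$. Let $u'$ be an independent copy of $u$, and $x:=u^\top u'$. For given $u,u'$,
\[
 \E_0\big[l(u^\top Z_1)\,l(u'^\top Z_1)\big]=\sum_jl_j^2x^j\le e^{ax+\chi x^2}.
\]
As $x$ is an average of $d$ independent signs, $\E e^{tx}\le e^{t^2/(2d)}$ and $\E e^{dx^2/4}\le\sqrt2$. So
\[
 \E_0\Big(\frac{d\PR_2}{d\PR_0}\Big)^2\le\big(\E e^{2\sqrt d\,x}\;\E e^{dx^2/4}\big)^{1/2}\le C .
\]
By the Cauchy--Schwarz inequality, $\E_2\phi=\E_2\phi^\circ+o(1)$. Under $\PR_2$, $U$ is the sum of a $\chi^2_{d-1}$ variable and the square of a $\mathcal N(d^{1/4},1-\delta)$ variable. Thus $\E_2\phi\to\Phi(2^{-1/2}-z)$, with $z=\Phi^{-1}(1-\alpha)$. However, every component of $\PR_2$ has $n\rho^2=\sqrt d/(1-\delta)$, and then $\pi_d(n\rho^2)\to\Phi(2^{-1/2}/(1-\delta)-z)$. This limit is strictly larger, a contradiction. \qed

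\subsection{The effect of a shift: proof of Proposition \ref{P_shift}}

The idea is to start at a maximizer for $D^0$ and move it in the direction $\pm v$. The move costs a term of order $t^2$, while the shift of the data then gains a term of order $t$.

Choose $b_j$ with $0\le F_{D^0}(b_j)\to T(D^0)$. Nonnegativity implies $S_{D^0}(b_j)\le2A_1/\gamma$. Since $\psi$ is $1$-Lipschitz,
\[
 S_{D^0}(b_j+uv)\le4A_1/\gamma+2t^2\sum_i\xi_i^2\qquad(|u|\le t).
\]
By hypothesis, $S_{D^0}$, $S_{D^+}$ and $S_{D^-}$ are therefore at most $n/\tau$ on this segment. So $F=f$ there, for all three samples.

\medskip\noindent\emph{Moving $b$.} The function $G_j(u):=f_{D^0}(b_j+uv)$ has a Lipschitz derivative. Since $\psi\psi''\le0$,
\[
 \ell''=2\gamma\psi''-2\gamma^2(\psi'^2+\psi\psi'')\ge2\gamma\psi''-2\gamma^2
\]
except at four points. Hence $G_j''\ge-2\Lambda$ almost everywhere, where $\Lambda:=\gamma A_2+\gamma^2\sum_i\xi_i^2$. For $|u|\le t$ this gives
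\[
 T(D^0)\ge G_j(u)\ge G_j(0)+uG_j'(0)-\Lambda u^2 .
\]
As $G_j(0)\to T(D^0)$, we get $\limsup_j|G_j'(0)|\le\Lambda u$ for every $u\in(0,t]$. So $G_j'(0)\to0$, and for both signs
\begin{equation}\label{E_move}
 G_j(\pm t)\ge T(D^0)-\Lambda t^2-o(1)\qquad(j\to\infty).
\end{equation}

\medskip\noindent\emph{Moving the data.} Choose $\sigma\in\{\pm1\}$ with $\sigma b_j^\top\mu\ge0$, and put $b':=b_j+\sigma tv$. If $s_i=\sigma$, then $D_i^\sigma=D_i^0$. If $s_i=-\sigma$, then
\[
 b'^\top D_i^\sigma-b'^\top D_i^0=2\sigma b'^\top\mu\ge2ta .
\]
Since $\ell$ is nondecreasing, no summand of $f(b')$ decreases when $D^0$ is replaced by $D^\sigma$. At least $(n-|\sum_is_i|)/2$ indices have $s_i=-\sigma$. Because $S_{D^0}(b')$ and $S_{D^\sigma}(b')$ are at most $n/\tau$, at most $8n/\tau$ indices have $|b'^\top D_i^0|>1/2$ or $|b'^\top D_i^\sigma|>1/2$. On $[-1/2,1/2]$ we have $\ell'\ge\gamma(2-\gamma)$. Therefore
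\[
 T(D^\sigma)\ge f_{D^\sigma}(b')\ge G_j(\sigma t)+\gamma(2-\gamma)\,ta\Big(n-\Big|\sum_is_i\Big|-\frac{16n}\tau\Big).
\]
Insert \eqref{E_move} and let $j\to\infty$. \qed

\subsection{Quadratic expansion: proof of Proposition \ref{P_exp}}\label{S_exp}

We drop the index $Z$ from $f$, $F$ and $S$. Put $r:=\tau^{-2}$ and $R:=2\tau^{-1/2}$. Then $r\le R\to0$ and $\gamma r=\sqrt{d/n}$. By (F1), $\E V\le C\gamma r$.

\medskip\noindent\emph{Step 1: bias.} We claim that, uniformly in $\|b\|\le R$,
\begin{equation}\label{E_bias}
 |\E\bar\psi(b^\top Z_1)|\le o(1)\big(\gamma\|b\|^2+\|b\|\|\nu\|\big).
\end{equation}
For $Z=sD$ the left side is zero, so let $Z=D$. Under (Sym), $\E\bar\psi(b^\top W_1)=0$, and $|b^\top\mu|\le1/4$ for large $n$. The left side is then at most $|b^\top\mu|\,\PR(|b^\top W_1|>1/4)\le16R^2\|b\|\|\mu\|$. Under (Fix) with bounded $W_1$, the normalized $D_1$ is bounded uniformly in $n$, so the left side is eventually zero. In the remaining case it is at most $C\|b\|^p\le CR^{p-2}\|b\|^2$, and $R^{p-2}=o(\gamma)$ because $\tau^{p+2}/n\to\infty$. This proves \eqref{E_bias}. In all cases, \eqref{E_mom} also gives
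\begin{equation}\label{E_sq}
 0\le\|b\|^2-\E\psi(b^\top Z_1)^2\le C\|b\|^p\qquad\text{for all }b .
\end{equation}

\medskip\noindent\emph{Step 2: the nonlinear part has small increments.} Define the random variable $\vartheta$ by
\[
 1-\vartheta:=\inf\frac1n\sum_i(h^\top Z_i)^2\,\one\big\{|b^\top Z_i|\le\tfrac12,\ |b'^\top Z_i|\le\tfrac12\big\},
\]
where the infimum is over $\|h\|=1$ and $\|b\|,\|b'\|\le R$. Fix $M>0$. The average of $\min\{(h^\top Z_i)^2,M\}$ is at least $1-KM^{1-p/2}-2MV$. The fraction of indices with $|b^\top Z_i|>1/2$ is at most $4R^2+2V$. Hence
\[
 \vartheta\le KM^{1-p/2}+M(8R^2+6V).
\]
As $M$ is arbitrary, $\limsup\E\vartheta\le0$. Put $\Gamma:=\frac1n\sum_iZ_iZ_i^\top-(1-\vartheta)I$. Taking $b=b'=0$ shows that $\Gamma\succeq0$. Thus $0\le\E\tr\Gamma=d\,\E\vartheta=o(d)$. Since $\bar\psi$ is $1$-Lipschitz and vanishes on $[-1/2,1/2]$, we have for $\|b\|,\|b'\|\le R$ and $h=b-b'$
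\[
 \sum_i\big(\bar\psi(b^\top Z_i)-\bar\psi(b'^\top Z_i)\big)^2\le\sum_i(h^\top Z_i)^2-n(1-\vartheta)\|h\|^2=nh^\top\Gamma h .
\]

\medskip\noindent\emph{Step 3: expansion for $\|b\|\le R$.} Apply (F3) to $\bar\psi$ with this $\Gamma$, and to $\psi^2$ with the matrix $\frac4n\sum_iZ_iZ_i^\top$. On a ball of radius $u\le R$, the expected suprema of the two centered sums are at most $Cun\gamma r\sqrt{\E\vartheta}$ and $Cun\gamma r$. Use these bounds for $u=\min(2^jr,R)$, $j\ge0$. On the $j$-th shell, $\|b\|^2+r^2\ge4^{j-1}r^2$. Summing a geometric series shows that the centered sums, divided by $n(\|b\|^2+r^2)$, have expected suprema over $\|b\|\le R$ of order $o(\gamma)$ and $O(\gamma)$, respectively.

Combine this with \eqref{E_bias} and \eqref{E_sq}. There are random variables $\eta_n\ge0$ with $\E\eta_n\to0$ such that, for all $\|b\|\le R$,
\begin{align}
 \big|S(b)-n\|b\|^2\big|&\le\eta_n\,n(\|b\|^2+r^2),\label{E_S}\\
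 \big|f(b)-2n\gamma b^\top\bar Z+n\gamma^2\|b\|^2\big|&\le\eta_n\big(n\gamma^2\|b\|^2+d+n\gamma\|b\|\|\nu\|\big).\label{E_f}
\end{align}
By \eqref{E_S}, with high probability $F=f$ on any given ball about $0$ of radius $O(r)$.

If $n\|\nu\|^2/d\to\infty$, take $b=r\nu/\|\nu\|$. Then \eqref{E_f} gives $T(Z)\ge(2+\oP(1))\sqrt{nd}\,\|\nu\|$, which proves the second assertion.

From now on let $n\|\nu\|^2=O(d)$. Then $n\|\bar Z\|^2=\OP(d)$, and \eqref{E_f} becomes
\begin{equation}\label{E_quad}
 f(b)=n\|\bar Z\|^2-(1+\oP(1))\,n\|\gamma b-\bar Z\|^2+\oP(d),\qquad\text{uniformly in }\|b\|\le R .
\end{equation}

\medskip\noindent\emph{Step 4: with high probability $F(b)<0$ for all $\|b\|\ge R$.} Put $u(b):=\min\{1,\|b\|^2\}$, which is at least $4/\tau$ for large $n$. The function $S$ is nondecreasing along rays, so \eqref{E_S} gives $S(b)\ge2n/\tau$ with high probability. Thus $(S(b)-n/\tau)_+\ge S(b)/2$. By \eqref{E_sq} and the same monotonicity, $\E\psi(b^\top Z_1)^2\ge c\,u(b)$. Eventually $\|\nu\|\le R$, and then \eqref{E_l1} gives
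\[
 \E\psi(b^\top Z_1)\le\min\{1,\|b\|\|\nu\|+2\|b\|^2\}\le3u(b).
\]
Since $V=\oP(1/\tau)$, (F1) shows that with high probability $S(b)\ge cn\,u(b)/2$ and $\sum_i\psi(b^\top Z_i)\le4n\,u(b)$ for all $\|b\|\ge R$. Hence, for large $n$,
\[
 F(b)\le\gamma n\,u(b)\big(8-\tfrac c4\log\tau\big)<0 .
\]

Step 4 and \eqref{E_quad} give $T(Z)\le n\|\bar Z\|^2+\oP(d)$. The reverse inequality follows by evaluating $F$ at $b_0:=\bar Z/\gamma$, whose norm is $\OP(r)$. \qed

\subsection{Fluctuations: proof of Proposition \ref{P_fluct}}

We keep the notation of Section \ref{S_exp}. Let $\tilde T:=\max_{\|b\|\le2r}f(b)$, and let $\hat b$ be a measurable maximizer. By \eqref{E_norm}, $\|b_0\|=r(1+\oP(1))$. So with high probability $F=f$ on the ball of radius $2r$, $f(b)<f(b_0)$ for $2r<\|b\|\le R$ by \eqref{E_quad}, and $F<0$ beyond $R$ by Step 4. Using \eqref{E_quad} once more,
\begin{equation}\label{E_loc}
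 \PR\big(T(Z)=\tilde T\big)\to1,\qquad\|\hat b-b_0\|=\oP(r).
\end{equation}
It now suffices to prove $\Var(\tilde T-Q(Z))=o(d)$, since we can then take $c_Z:=\E\tilde T$.

Put $m_i:=\bar Z-Z_i/n$. Replacing $Z_i$ by $Z_i'$ decreases $\tilde T$ by at most $\ell(\hat b^\top Z_i)-\ell(\hat b^\top Z_i')$. It decreases $Q$ by exactly $2m_i^\top(Z_i-Z_i')$. By the Efron--Stein inequality, $\Var(\tilde T-Q(Z))\le2\E U+2\E U'$, where
\[
 U:=\sum_i\big(\ell(\hat b^\top Z_i)-2m_i^\top Z_i\big)^2,\qquad U':=\sum_i\big(\ell(\hat b^\top Z_i')-2m_i^\top Z_i'\big)^2 .
\]
Each coordinate of $\bar Z$ or $m_i$ has fourth central moment $O(n^{-2})$, and $\|\nu\|^2=o(d/n)$. Hence $\E\|\bar Z\|^4$ and $\E\|m_i\|^4$ are $O(d^2/n^2)$. Since $m_i$ is independent of $Z_i$, the variable $y_i:=m_i^\top Z_i$ also satisfies $\E y_i^4=O(d^2/n^2)$.

\medskip\noindent\emph{The term $U'$.} The $Z_i'$ are independent of $Z$. So \eqref{E_l1} and \eqref{E_mom} give
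\[
 \E U'\le C\big(n\gamma^2r^4+n\,\E\|\gamma\hat b-\bar Z\|^2+d/n\big).
\]
Here $n\gamma^2r^4=dr^2=o(d)$. The variable $n\|\gamma\hat b-\bar Z\|^2/d$ tends to zero in probability by \eqref{E_loc}, and it is bounded in $L^2$. Thus $\E U'=o(d)$.

\medskip\noindent\emph{The term $U$.} We have $\gamma b_0^\top Z_i=y_i+\|Z_i\|^2/n$. Comparing $\ell(\hat b^\top Z_i)$ successively with $\ell(b_0^\top Z_i)$, $\ell(y_i/\gamma)$ and $2y_i$, we obtain from \eqref{E_l1} and \eqref{E_l2}
\[
 \big|\ell(\hat b^\top Z_i)-2y_i\big|\le8\gamma\big|\psi((\hat b-b_0)^\top Z_i)\big|+\frac{4\|Z_i\|^2}n+\frac{5y_i^2}\gamma .
\]
Therefore
\[
 U\le C\Big(\gamma^2S(\hat b-b_0)+\frac1{n^2}\sum_i\|Z_i\|^4+\frac1{\gamma^2}\sum_iy_i^4\Big).
\]
The first term is $\oP(d)$ by \eqref{E_S} and \eqref{E_loc}. The other two have expectations $O(d^2/n)$ and $O(dr^2)$. So $U/d\to0$ in probability. Finally, by \eqref{E_l1} and \eqref{E_S},
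\[
 \frac Ud\le\frac{18\gamma^2S(\hat b)}d+\frac8d\sum_iy_i^2\le18(4+5\eta_n)+\frac8d\sum_iy_i^2 .
\]
Here $\eta_n\to0$ in $L^1$, and the last term is bounded in $L^2$. So $U/d$ is uniformly integrable, and $\E U=o(d)$. \qed

\end{document}
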